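# The Expressivity of Geometric Fabrics: Universality over Distinguishable Tasks in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geometric fabric is meant to be shared between tasks. It bends paths according to position and direction of motion alone, and a task enters only through a potential and a damper. We determine which behaviors such a shared fabric can approximate, for a fixed smooth Finsler energy and a compact family of unconstrained tasks with scalar dampers. In three or more dimensions, if the potentials are distinguishable, as quadratic attractors to different goals are, a locally Lipschitz policy is a limit of fabrics exactly when it obeys their energy balance. The policy may depend freely on task and speed, and the approximation covers motions that start from or pass through rest. In the plane, for potentials with nondegenerate critical points, there is exactly one further restriction: turning must be monotone in the side force. Unbent systems with uniformly bounded, uniformly positive energies and constant damping obey a monotonicity law in every dimension. As an application, in any bounded connected free space of dimension at least three, one fabric and a straight-line attractor, with a suitable launch speed and damper, solve all but an arbitrarily small fraction of navigation queries along nearly shortest paths.

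## I. Introduction

Reactive robot controllers are most useful when one design serves many tasks. Geometric fabrics, introduced by Van Wyk et al. [1], are built around this idea. A fabric is a Finsler system together with a *bending term*, a force that does no work and scales with the square of the speed. The fabric holds what the tasks have in common, each task adds a potential and a damper, and stability follows from energy dissipation. The authors of [1] propose fabrics as a way to keep the guarantees of classical mechanics while matching the expressivity of Riemannian Motion Policies (RMPs) [2].

Their energization theorem supports this proposal for the unforced system, which can follow any speed-independent family of paths. A robot runs the forced system, however, and there three restrictions remain: (1) the bending term does not know the task; (2) it curves paths equally at all speeds; and (3) the task's force enters the acceleration linearly. A general goal-conditioned policy has none of these restrictions. In a maze, moving the goal to the left may call for a turn to the right.

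We show that all three can disappear in the limit. Fine structure in the bending term can measure the force acting on the robot, infer the task and speed from it, and steer accordingly. For smooth energies, scalar dampers and compact families of unconstrained tasks, we prove the following.

1. In dimension $n\ge3$, for distinguishable tasks, task-independent bending terms approximate every locally Lipschitz zero-work policy.
2. With positive damping, the approximation holds for all time on compact subsets of the basins of nondegenerate minima, and the fabric converges to the same minimum as the policy.
3. For $n=2$ and potentials with nondegenerate critical points, the limits are exactly the zero-work policies whose turning is monotone in the side force.
4. Without bending, universality fails in every dimension under constant damping, even if the energy and a shared potential are chosen freely within uniform bounds.

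These are existence results for exact, noise-free dynamics. The bending terms oscillate on fine scales, and we give no bound on those scales.

Section III fixes the setting, Section IV states the theorems, and Section V applies them to navigation. The appendices contain the proofs.

## II. Related Work

The closest result is the energization theorem [1, Theorem IV.5], which concerns one unforced geometry. Ratliff and Van Wyk [3] describe a fabric as a road network shared by tasks and split any forcing policy into zero-work steering and speed regulation. In that splitting the steering still depends on the task. We show that the shared network can supply it. Neural Geometric Fabrics [4] give empirical evidence of expressivity, and pullback bundle systems [5], [6] offer another geometric way to compose policies. We know of no earlier characterization of the behaviors that a task-independent fabric can approximate.

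Navigation functions [7] achieve almost global convergence with a potential that encodes both the obstacles and the goal. Gyroscopic obstacle avoidance [8] uses zero-work forces around convex obstacles. Our navigation result allows arbitrary obstacles, a potential that ignores them, and a zero-work force that ignores the goal. In exchange it needs a launch speed and excludes a small set of queries.

Our problem also resembles ensemble control [9], where one open-loop input steers a family of systems, and output feedback, where trajectories are recovered with dynamic observers [10] or time-varying oscillations [11]. A fabric has neither an observer state nor a clock, and the direction it measures is undefined at rest.

The proofs borrow several classical ideas: equivalent control in sliding modes [12], Adler's phase-locking equation [13], chattering approximations [14], and the observation space of Hermann and Krener [15]. The average over dyadic speed ranges that handles rest is in the spirit of De Giorgi's slicing argument in the calculus of variations.

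## III. Background

### A. Finsler energies and geometric fabrics

Let $Q\subset\mathbb R^n$ be open, with $n\ge2$. A *Finsler energy* $L(q,v)$ is positively homogeneous of degree two (HD2) in $v$. For $v\ne0$ it is smooth and positive, with $M=\partial^2_{vv}L\succ0$. Its Euler–Lagrange equation is written $M\ddot q+\xi=0$. For $v\ne0$ we call
$$r=\sqrt{2L(q,v)},\qquad \omega=v/r$$
the *speed* and the *heading*.

A force $f$ is *zero-work* if $v^Tf=0$. A *bending term* is a zero-work HD2 force $f(q,v)$, and the pair $(L,f)$ is a *geometric fabric* [1]. Our bending terms are smooth for $v\neq0$ and never depend on the task.

### B. Tasks and policies

Tasks are indexed by a compact metric space $\Theta$. A function of state and task is called *smooth* if all its state derivatives are jointly continuous. It is called *locally Lipschitz* if it is jointly continuous and locally Lipschitz in the state, uniformly in the task.

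Task $\theta$ consists of a smooth potential $\psi_\theta(q)$ and a scalar damper $\beta_\theta(q,v)$, as in [1, Section V-A]. We assume that $\beta_\theta$ is smooth for $v\ne0$ and that $\beta_\theta Mv$, extended by zero at rest, is locally Lipschitz. A *policy* is a locally Lipschitz force $f_\theta(q,v)$. Its *runs* are the solutions of
$$M\ddot q+\xi+f_\theta=-\partial\psi_\theta-\beta_\theta M\dot q. \tag{1}$$
At rest, (1) is understood in terms of the momentum $p=Mv$ and the Legendre dual $L^*$:
$$\dot q=\partial_pL^*,\qquad \dot p=-\partial_qL^*-\partial\psi_\theta-\beta_\theta p-f_\theta. \tag{2}$$
This system is locally Lipschitz, and its runs satisfy
$$\tfrac{d}{dt}(L+\psi_\theta)=-2\beta_\theta L-\dot q^Tf_\theta. \tag{3}$$
A forced fabric is the case in which $f_\theta$ is one bending term for all $\theta$. A system with a smooth damping matrix $B_\theta$ also has the form (1): take $\beta_\theta=v^TB_\theta v/v^TMv$ and add the zero-work remainder $B_\theta v-\beta_\theta Mv$ to $f_\theta$.

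**Definition III.1.** A sequence of systems *approximates* a policy if their runs $(q(t),\dot q(t))$ converge to those of the policy, uniformly on compact sets of $(t,q_0,v_0,\theta)$ on which the latter are defined. Times of both signs and $v_0=0$ are included. A policy is a *limit of fabrics* if a sequence of forced fabrics, with the same energy and tasks, approximates it.

## IV. Expressivity: What a Shared Geometry Can Do

### A. Universality in three or more dimensions

Some condition on the tasks is needed. Without damping, a fabric traces the same path under $\psi$ with initial velocity $v$ as under $4\psi$ with initial velocity $2v$, so it cannot treat these tasks independently.

**Definition IV.1.** The tasks are *distinguishable* if no gradient $\partial\psi_\theta$, and no wedge product $\partial\psi_\theta\wedge\partial\psi_{\tilde\theta}$ with $\theta\ne\tilde\theta$, vanishes to infinite order at a point of $Q$.

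For nonconstant analytic potentials on a connected domain, this says that any two have independent gradients somewhere. It holds for the attractors $\frac12|q-g|^2$, indexed by the goal $g$. On a connected domain it also holds for end-effector attractors $\frac12|\phi(q)-g|^2$, if $\phi:Q\to\mathbb R^m$ is analytic and has rank $m\ge2$ somewhere.

**Theorem IV.2 (Universality).** *Let $n\ge3$ and let the tasks be distinguishable. A policy is a limit of fabrics if and only if it is zero-work.*

*Proof.* See Appendix C-A. ∎

Thus the energy balance is the only restriction that survives in the limit. The theorem remains true if we add one idle task with $\psi\equiv0$ whose policy is a bending term. The same fabrics can therefore approach a prescribed geometry when unforced and unrelated behaviors when forced.

Rapid oscillation is unavoidable. If the approximating bending terms were locally equicontinuous, a subsequence would converge and the policy would not depend on the task.

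### B. Approximation for all time

Every approximating fabric obeys the energy balance exactly. This turns approximation on finite intervals into exact arrival.

**Theorem IV.3.** *Let $\beta_\theta>0$ for $v\ne0$, and let a sequence of fabrics approximate a zero-work policy. Let $K_0$ be a compact set of data $(q_0,v_0,\theta)$, from each of which the policy converges to rest at a nondegenerate local minimum of $\psi_\theta$. Then the approximation is uniform on $[0,\infty)\times K_0$. For all but finitely many of the fabrics, every run from $K_0$ converges to the same minimum as the corresponding run of the policy.*

*Proof.* See Appendix C-B. ∎

### C. Fabrics in the plane

The construction behind Theorem IV.2 uses one heading coordinate to measure and another to steer. The plane has only one, and the answer changes. Given $(q,\omega)$, choose $\nu\ne0$ with $\nu^TM\omega=0$. Define the *side force* and the *turning rate* by
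$$F=-\nu^T\partial\psi_\theta/r^2,\qquad \kappa=\nu^TM\ddot q/r^2.$$
For fixed $(q,\omega)$, both are functions of $(r,\theta)$.

**Theorem IV.4 (Planar fabrics).** *Let $n=2$, and let all critical points of the potentials be nondegenerate. A policy is a limit of fabrics if and only if it is zero-work and, at every $(q,\omega)$,*
$$F(r,\theta)\ge F(\tilde r,\tilde\theta)\ \Longrightarrow\ \kappa(r,\theta)\ge\kappa(\tilde r,\tilde\theta). \tag{4}$$

*Proof.* See Appendix C-C. ∎

### D. Unbent systems

One might try to replace the bending term with fine structure in the metric or in a shared obstacle potential. The next theorem limits what this can achieve, for both Riemannian and Finsler energies.

**Theorem IV.5 (Unbent systems).** *Let $L_j$ be Finsler energies and $\phi_j$ smooth potentials, independent of the task, with $c|v|^2\le L_j\le C|v|^2$ and $|\phi_j|\le C$ for fixed $c,C>0$. Let $\beta\ge0$ be constant. Suppose that the systems*
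$$M_j\ddot q+\xi_j=-\partial(\phi_j+\psi_\theta)-\beta M_j\dot q$$
*approximate a policy with acceleration $a_\theta(q,v)$. Then for all $q$, all $v\ne0$ and all tasks $\theta,\tilde\theta$,*
$$(a_\theta-a_{\tilde\theta})^T(\partial\psi_\theta-\partial\psi_{\tilde\theta})\le0. \tag{5}$$

*Proof.* See Appendix C-D. ∎

## V. Navigating with Fabrics

In this section $L=\frac12|v|^2$ and $\psi_g=\frac12|q-g|^2$.

### A. A particle example

Take constant damping, a compact set of at least two goals, and the zero-work policy
$$f_g=2\big(|v|^2I-vv^T\big)(g-q).$$
At unit speed it reverses the sideways pull of the attractor. If $|v|=1$ and $v\perp g-\tilde g$, then $a_g-a_{\tilde g}=-(g-\tilde g)$, which violates (5) and, in the plane, (4). Fabrics therefore approximate this policy exactly when $n\ge3$, and the unbent systems of Theorem IV.5 never do.

### B. One fabric for many goals

Regard $Q$ as the free space, and let $\operatorname{dist}_Q$ be the infimum of the lengths of paths within it.

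**Corollary V.1.** *Let $Q\subset\mathbb R^n$ be bounded, open and connected, with $n\ge3$, and let $\varepsilon>0$. There are a bending term $f$, a launch speed $r_0$, and a smooth function $\beta\ge1$ equal to $1$ outside the $\varepsilon$-ball about the origin, with the following property. For all $(q_0,\omega_0,g)\in Q\times S^{n-1}\times Q$ outside a set of normalized measure at most $\varepsilon$, the solution of*
$$\ddot q+f(q,\dot q)=g-q-\beta(q-g)\,\dot q,\qquad q(0)=q_0,\quad \dot q(0)=r_0\omega_0,$$
*stays in $Q$ and converges to $g$. After traveling a distance of at most $\operatorname{dist}_Q(q_0,g)+\varepsilon$, it remains within $\varepsilon$ of $g$.*

*Proof.* See Appendix C-E. ∎

Until the robot is within $\varepsilon$ of the goal, the only term that depends on the goal is the straight-line pull, which may point into a wall.

## VI. Conclusion

For distinguishable tasks in three or more dimensions, fabrics approximate every locally Lipschitz policy with the same energy balance. This gives a precise form to the expressivity proposed in [1]. The planar and unbent theorems show that the result depends on both the dimension and the bending term. It remains open how fine the structure of a fabric must be for a given accuracy, and how much of this expressivity survives noise and sampling.

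## Appendix A. Preliminaries

### A. Steering fields

Write $z=(q,\omega)$, and call $x=(z,r,\theta)$ with $r>0$ a *moving state*. The heading lies on the indicatrix $\{L(q,\cdot)=\frac12\}$. Put
$$G=-r^{-2}\partial\psi_\theta,\qquad U=-r^{-2}M^{-1}f_\theta.$$
For a zero-work policy, (1) in arc length $ds=r\,dt$ reads
$$\frac{dq}{ds}=\omega,\qquad \frac{dr}{ds}=r\,G^T\omega-\beta_\theta,\qquad \frac{d\omega}{ds}=M^{-1}\big(G-\xi(q,\omega)\big)-(G^T\omega)\,\omega+U. \tag{6}$$
We write this vector field as $Z+U$, where $Z$ is smooth.

A *steering field* is a continuous field $U(x)$ tangent to the indicatrices. A function or field is *blind* if it is smooth and depends only on $z$. Bending terms correspond exactly to blind steering fields $A$, through $f=-r^2MA$.

### B. Convergence of steering fields

Let $K$ be a compact set of moving states, and let $V_j$ be steering fields that are uniformly bounded on $K$. A *limit curve* is a uniform limit, along a subsequence, of integral curves of $Z+V_j$ lying in $K$. It is Lipschitz and solves (6) with a bounded measurable steering $V(s)$ in place of $U$.

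Let $E\ge0$ be continuous. We say that $V_j$ *converges to $U$ within $E$ on $K$* if
$$|V(s)-U(x(s))|\le E(x(s))$$
almost everywhere on every limit curve. When $E=0$ we write $V_j\rightharpoonup U$. Uniform convergence is a special case.

For diagonal arguments, consider the number
$$\sup\Big(\Big|\int_I(V_j-U)\,ds\Big|-\int_IE\,ds\Big),$$
taken over integral curves of $Z+V_j$ in $K$ with $|I|\le1$. By Arzelà–Ascoli, its upper limit in $j$ is at most the same supremum over limit curves. Convergence within $E$ is therefore equivalent to this number tending to zero.

This also gives the *closure principle*: if $V_j\rightharpoonup U$, and each $V_j$ is a $\rightharpoonup$-limit of blind fields obeying one common bound, then so is $U$.

## Appendix B. Additional Lemmas

The first lemma lets different fields share the robot's time without a clock.

**Lemma B.1 (Mixing).** *Let $\lambda_1,\dots,\lambda_N\ge0$ be blind functions with $\sum\lambda_k\le1$, with equality on $K$. Suppose that blind fields $A_{k,j}$, defined near $\operatorname{supp}\lambda_k$, converge to $U_k$ within $E_k$ on the part of $K$ over $\operatorname{supp}\lambda_k$. Then there are blind fields converging on $K$ to $\sum\lambda_kU_k$ within $\sum\lambda_kE_k$. Each of their values is a value of some $A_{k,j}$ times a number in $[0,1]$.*

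*Proof.* We first construct a phase that is nearly equidistributed along all relevant curves. Let $\Xi(y)=\sum_{i=1}^n2^i\cos y_i$. For $\omega\ne0$, the analytic function $s\mapsto\Xi(y+s\omega)$ is nonconstant, because the last term with $\omega_i\ne0$ outweighs all other terms of the same frequency. It thus has finitely many critical points in $[0,1]$. Integration by parts away from these points shows that $m\,\Xi(y+s\omega)\bmod1$ becomes equidistributed over $s\in[0,1]$ as $m\to\infty$. By periodicity and compactness, this is uniform in $y$ and in the headings occurring in $K$.

Put $\zeta(q)=m\,\Xi(q/\delta)\bmod 1$. Consider curves in $K$ with $dq/ds=\omega$ and a given Lipschitz constant. Over an interval of length $\delta$, such a curve leaves its tangent line by $O(\delta^2)$, which changes $\zeta$ by $O(m\delta)$. Take $m$ large and then $\delta$ small. For any finite list of continuous functions $H$ on $K\times\mathbb R/\mathbb Z$, this makes
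$$\int_IH(x,\zeta(q))\,ds-\int_I\int_0^1H(x,t)\,dt\,ds \tag{7}$$
arbitrarily small, uniformly over these curves with $|I|\le1$.

Let $a_k=\lambda_1+\dots+\lambda_k$ and $a_0=0$. Choose a smooth step $\chi$ equal to $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\gamma>0$ and $t\in[0,1]$, set
$$H_k(z,t)=\chi\Big(\frac{t-a_{k-1}}\gamma\Big)\chi\Big(\frac{a_k-t}\gamma\Big).$$
These functions extend smoothly and periodically in $t$. They have disjoint supports and means $\lambda_k+O(\gamma)$. Let $H_0\ge0$ be continuous, with mean $O(N\gamma)$, and equal to $1$ when $t$ is within $2\gamma$ of some $a_k$.

Define $A_j=\sum_{k\ge1}H_k(z,\zeta(q))A_{k,j}$. Near a point of $K$ where $\zeta$ is farther than $2\gamma$ from every $a_k$, this field equals a single $A_{k,j}$. Its limit curves therefore satisfy
$$\Big|V-\sum_{k\ge1}H_kU_k\Big|\le\sum_{k\ge1}H_kE_k+cH_0.$$
Both $c$ and the Lipschitz constant of these curves are independent of $\gamma$ and $\zeta$. Apply (7) to the terms of this inequality, let $\gamma\to0$, and take a diagonal sequence. ∎

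**Lemma B.2 (Locking).** *Let $\varphi$ be smooth, and let $\alpha>0$ and $\sigma$ be continuous on $K$, with $|\sigma|<1$. Consider uniformly Lipschitz curves in $K$, on intervals $|I|\le1$, along which*
$$\frac{d\varphi}{ds}=\alpha\big(\sigma-\sin(\varphi/\delta)\big).$$
*Then $\int_I|\sigma-\sin(\varphi/\delta)|^2ds\to0$ uniformly as $\delta\to0$.*

*Proof.* The phase $\tau=\varphi/\delta$ cannot cross a maximum of the sine upward or a minimum downward. It therefore stays within $2\pi$ of its initial value $\tau_0$. Choose a Lipschitz function $\hat\sigma$ with $|\hat\sigma-\sigma|\le\gamma$ on $K$. Almost everywhere,
$$\frac d{ds}\,\delta\big[\hat\sigma\,(\tau-\tau_0)+\cos\tau\big]=\alpha(\hat\sigma-\sin\tau)(\sigma-\sin\tau)+O_\gamma(\delta).$$
Integration gives $\int\alpha(\sigma-\sin\tau)^2ds\le c\gamma+O_\gamma(\delta)$. Let $\delta\to0$ and then $\gamma\to0$. ∎

**Local setting.** Lemmas B.3–B.7 take place in a chart $W$ for $z$, with coordinates $(q,w^1,\dots,w^d)$, where $d=n-1$. We choose $W$ small enough that some linear form $\ell$ has $\ell(\omega)\ge1$ on it. The compact set $K$ lies over $W$. Write
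$$\partial_i=\partial/\partial w^i,\qquad P=Zw,\qquad D=Z-\sum_iP^i\partial_i,$$
so that $Dw=0$. Let $e_i$ denote the standard basis of $\mathbb R^d$.

We identify a steering field $U$ with its $w$-components and describe it by its *rate* $u=P+U$, so that $dw/ds=u$. Fix $\rho>0$ and put
$$\Lambda=1+\max_K\big(|P|_\infty+\rho\,\ell(\omega)\big). \tag{8}$$
A continuous rate $u$ is *attainable* if $P+A_j\rightharpoonup u$ on $K$ for blind fields with $|A_j|_\infty\le\Lambda$. The rate $P$ is attainable, with $A_j=0$. By the closure principle and Lemma B.1, attainable rates are closed under $\rightharpoonup$ and under convex combinations with blind weights.

**Lemma B.3.** *Every blind rate $u$ with $|u|_\infty\le\rho$ is attainable.*

*Proof.* For $c\in\{-\rho,\rho\}^d$, put $\varphi^i=w^i-c^i\ell(q)$ and $A^i=-\Lambda\sin(\varphi^i/\delta)$. Then
$$\frac{d\varphi^i}{ds}=P^i-c^i\ell(\omega)-\Lambda\sin(\varphi^i/\delta).$$
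By (8) and Lemma B.2, $P+A\rightharpoonup c\,\ell(\omega)$. Mixing these $2^d$ rates with the weights $\prod_i\frac12\big(1+c^iu^i/(\rho^2\ell(\omega))\big)$ gives $u$. ∎

Let $\mathcal R\subset C(K)$ be the set of functions that have a nonzero constant multiple occurring as a component of an attainable rate.

**Lemma B.4 (Reading).** *Let $d\ge2$ and $y\in\mathcal R$. For every smooth $b:W\times\mathbb R\to[-\rho,\rho]$ and every index $j$, the rate $b(z,y)e_j$ is attainable. The set $\mathcal R$ is a closed subalgebra of $C(K)$ that contains the blind functions and the $P^i$.*

*Proof.* After rescaling, assume $y=u^i$ with $u$ attainable. First let $j\ne i$. Choose $R>\max_K|y|$, put $\tau=w^i/\delta$, and consider
$$u_\delta=\eta u+(1-\eta)\Big[-\frac{\eta R}{1-\eta}\sin\tau\;e_i+b(z,R\sin\tau)\,e_j\Big].$$
For small $\eta>0$, the bracket is blind and has sup norm at most $\rho$. Hence $u_\delta$ is attainable. Along its integral curves, $dw^i/ds=\eta(y-R\sin\tau)$. Lemma B.2 gives
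$$u_\delta\rightharpoonup\eta(u-ye_i)+(1-\eta)\,b(z,y)e_j\qquad(\delta\to0).$$
Letting $\eta\to0$ shows that $b(z,y)e_j$ is attainable. For $j=i$, first copy a small multiple of $y$ into another component in this way, then apply the same argument to that component.

It follows that $\epsilon ye_1$ and $\epsilon y^2e_1$ are attainable whenever their sup norms are below $\rho$. By mixing, $\mathcal R$ is a vector space. It is closed under squaring, so it is an algebra. One $\epsilon$ serves a whole uniformly convergent sequence, so $\mathcal R$ is closed. It contains the blind functions by Lemma B.3, and the $P^i$ because $P$ is attainable. ∎

**Lemma B.5 (Differentiation).** *Let $d\ge2$. If $y$ is smooth over $W$ and its restriction lies in $\mathcal R$, then the same holds for $Zy$ and every $\partial_jy$.*

*Proof.* Choose $i\ne j$ and $c\in\{0,1\}$. Put $\varphi=w^i+\eta y$ and
$$u_\delta=\tfrac\rho2\big(-\sin(\varphi/\delta)\,e_i+c\,e_j\big).$$
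This rate is attainable by Lemma B.4 and mixing. Along its integral curves,
$$\frac{d\varphi}{ds}=\eta\big(Dy+\tfrac{c\rho}2\partial_jy\big)-\tfrac\rho2(1+\eta\,\partial_iy)\sin(\varphi/\delta).$$
For small $\eta$, Lemma B.2 applies. The limiting rate has $i$th component
$$-\eta\,\frac{Dy+\frac{c\rho}2\partial_jy}{1+\eta\,\partial_iy},$$
which therefore lies in $\mathcal R$. Divide by $\eta$ and let $\eta\to0$. The two values of $c$ give $Dy,\partial_jy\in\mathcal R$. Finally, $Zy=Dy+\sum_jP^j\partial_jy$. ∎

**Lemma B.6 (Separation).** *If $d\ge2$ and the tasks are distinguishable, then $\mathcal R=C(K)$. Consequently, every continuous rate with $d\max_K|u|_\infty<\rho$ is attainable.*

*Proof.* We first recover $G$. Since $\omega^TM\partial_i\omega=0$, equation (6) gives
$$G^T\partial_i\omega=\big(M\,Z\omega+\xi(q,\omega)\big)^T\partial_i\omega\in\mathcal R.$$
The vector $G$ does not depend on $w$, so applying $\partial_1$ gives $G^T\partial_1^2\omega\in\mathcal R$. The vectors $\partial_1\omega,\dots,\partial_d\omega,\partial_1^2\omega$ form a basis, because
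$$\omega^TM\partial_1^2\omega=-\partial_1\omega^TM\partial_1\omega<0.$$
Thus all components of $G$ lie in $\mathcal R$.

Suppose that $\mathcal R$ does not separate two points of $K$. They then have the same $z$. Freeze their tasks $\theta,\tilde\theta$, and consider germs of smooth functions of two states $(x,\tilde x)$ at this pair. Let $\mathcal I$ be the ideal generated by the differences $y(x)-y(\tilde x)$, for smooth $y$ restricting to $\mathcal R$. Every element of $\mathcal I$ vanishes at the pair. By Lemma B.5, $\mathcal I$ is invariant under $Z\oplus Z$ and $\partial_i\oplus\partial_i$.

If a function $h(q)$ of the first position belongs to $\mathcal I$, then so do $\partial h^T\omega$ and $\partial h^T\partial_i\omega$. Since $\omega$ and the $\partial_i\omega$ form a basis, every component of $\partial h$ belongs to $\mathcal I$. By induction, $h$ vanishes to infinite order.

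The components of $q-\tilde q$ and $G(x)-G(\tilde x)$ lie in $\mathcal I$. By Taylor's formula, so do those of
$$r^{-2}\partial\psi_\theta(q)-\tilde r^{-2}\partial\psi_{\tilde\theta}(q). \tag{9}$$
Wedging with $\partial\psi_{\tilde\theta}(q)$ shows that $\partial\psi_\theta\wedge\partial\psi_{\tilde\theta}$ vanishes to infinite order. Hence $\theta=\tilde\theta$. If the speeds differed, $r^{-2}-\tilde r^{-2}$ would be an invertible germ, and (9) would make $\partial\psi_\theta$ vanish to infinite order. So the two points coincide.

The Stone–Weierstrass theorem now gives $\mathcal R=C(K)$. For the last claim, each $d\,u^je_j$ is attainable by Lemma B.4, and their average is $u$. ∎

**Lemma B.7 (Monotone rates).** *Let $d=1$. Suppose that $u\in C(K)$ satisfies $u(x)\ge u(\tilde x)$ whenever $z=\tilde z$ and $P(x)\ge P(\tilde x)$. If $m=\max_K|u|$ satisfies $4m<\rho$, then $u$ is attainable.*

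*Proof.* We first build a step at a threshold $p\in\mathbb R$. For small $\eta>0$, the rate $\eta(P-p)$ has modulus at most $\rho$ on $K$ and is attainable, as a mixture of $P$ and a constant. Let $\chi$ be a smooth $2\pi$-periodic bump with values in $[0,1]$, equal to $1$ on one interval and $0$ on another. The rate
$$u_\delta=\chi(w/\delta)\,\eta(P-p)+\big(1-\chi(w/\delta)\big)\rho$$
is attainable by mixing.

For frozen $P$, solutions of $dw/ds=u_\delta$ have a mean velocity $S(P)$. It is zero for $P\le p$, and it is the harmonic mean of $u_\delta$ over a period for $P>p$. Thus $S$ is continuous, with values in $[0,\rho]$ on the range of $P$. Since $u_\delta$ is nondecreasing in $P$, comparison with the frozen equations on short intervals gives $u_\delta\rightharpoonup S(P)$. As the support of $\chi$ shrinks, $S(P)\to\rho$ uniformly on $\{P\ge p+\gamma\}\cap K$, for each $\gamma>0$.

Now fix $\epsilon>0$. By compactness, there is $\gamma>0$ such that $u(\tilde x)\le u(x)+\epsilon$ whenever $|z-\tilde z|\le\gamma$ and $P(\tilde x)\le P(x)+\gamma$. Let $K'$ be the part of $K$ over a set of diameter at most $\gamma$, and define the nondecreasing function
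$$b(p)=\sup\big(\{u(\tilde x):\tilde x\in K',\ P(\tilde x)\le p\}\cup\{-m\}\big).$$
For $x\in K'$ and $p\in[P(x),P(x)+\gamma]$, we have $u(x)\le b(p)\le u(x)+\epsilon$.

Take a finite grid $p_k$ of spacing $\gamma/2$ extending beyond the range of $P$ by $\gamma$ on each side. Let $S_k$ be a step that vanishes for $P\le p_{k-2}$ and is sufficiently close to $\rho$ for $P\ge p_{k-1}$. Then
$$-m+\sum_k\frac{b(p_k)-b(p_{k-1})}\rho\,S_k(P)$$
is within $2\epsilon$ of $u$ on $K'$. The weights sum to at most $2m/\rho<\frac12$. This rate is therefore a convex combination of steps and a constant of modulus at most $2m$, so it is attainable. Mix these rates with a blind partition of unity and let $\epsilon\to0$. ∎

**Lemma B.8 (Bounded approximation).** *Let $U$ be the steering field of a zero-work policy. Assume either that $n\ge3$ and the tasks are distinguishable, or that $n=2$ and (4) holds. For each compact $C\subset Q$ there is a constant $c$, depending only on $C$ and $L$, with the following property. On every compact set $K$ of moving states over $C$, there are blind fields $A_j\rightharpoonup U$ with*
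$$\sup|A_j|\le c\,\Big(1+\max_K\big(|G|+|U|\big)\Big). \tag{10}$$

*Proof.* Cover the headings over $C$ by finitely many charts, each relatively compact in a larger chart. By (6), $|P|\le c(1+|G|)$ in each. Choose $\rho=1+4d\max|P+U|_\infty$ and apply Lemma B.6 or B.7. For $n=2$, take $\nu=\partial_1\omega$. Then $P$ and $u$ are increasing affine functions of $F$ and $\kappa$ respectively, with blind coefficients, so (4) is the hypothesis of Lemma B.7. Formula (8) gives the bound in each chart, and Lemma B.1 joins the charts without increasing it. ∎

## Appendix C. Proofs of the Theorems in the Paper

### A. Theorem IV.2 on universality

The integrated energy balance (3) passes to uniform limits of runs. Hence a limit of fabrics is zero-work.

For the converse we use only the conclusion of Lemma B.8. That lemma gives no control near rest, where $G$ is unbounded. We therefore mix many approximations whose failures occur at different speeds.

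Fix a compact family of finite runs of the policy. Choose a compact $C\subset Q$ and $R\ge1$ so that they lie in the interior of $\mathcal K=\{q\in C,\ r\le R\}\times\Theta$. Below, constants do not depend on the integers $N,k,j$. Continuity and the zero-work property give $f_\theta(q,0)=0$. Hence $r^2|U|\le cr$ on $\mathcal K$.

*Separate scales.* For $N<k\le2N$, put $r_k=2^{-k}$. Apply Lemma B.8 on $\mathcal K\cap\{r\ge r_k/2\}$. It gives blind fields $A_{k,j}\rightharpoonup U$ there, with
$$|A_{k,j}|\le c\,r_k^{-2}$$
everywhere. Let $r_*=2^{-3N}$ and $K=\mathcal K\cap\{r\ge r_*\}$. On $K$, the $k$th sequence converges to $U$ within
$$E_k=\chi(r/r_k)\,\big(c\,r_k^{-2}+|U|\big),$$
where $\chi$ is a continuous cutoff equal to $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$.

*Averaging the scales.* Lemma B.1 with weights $1/N$ gives blind fields $A_j$ with $|A_j|\le c\,2^{4N}$ that converge to $U$ on $K$ within $E=\frac1N\sum_kE_k$. The corresponding error in acceleration is
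$$r^2E\le\frac cN\sum_{k:\,r_k\ge r}\frac{r^2}{r_k^2}+c\,2^{-N}\le\frac{c'}N,$$
because the sum is geometric. At speeds $r<2r_*$ no averaging is needed, since
$$r^2\big(|A_j|+|U|\big)\le c'\,2^{-2N}.$$

*Comparison of runs.* Fix $N$ and let $f^j=-r^2MA_j$. These bending terms are uniformly bounded on $\mathcal K$, so their runs there are uniformly Lipschitz in time. Consider a uniform limit of such runs. Where $r>r_*$, its arc-length parametrization is a limit curve in $K$, and the first estimate applies. Where $r<2r_*$, the second applies. The limit therefore solves (2) for the policy with an error of at most $c''/N$ almost everywhere.

By Gronwall's inequality, it stays within $c_1/N$ of the policy's run with the same initial data. Take $N$ large enough that the $2c_1/N$-neighborhood of the chosen runs lies in $\mathcal K$. For large $j$, no corresponding run of $f^j$ deviates by $2c_1/N$. Otherwise, stopping at the first such deviation and passing to a limit would contradict the Gronwall bound. Letting $N\to\infty$ and exhausting the domain of the flow by compact sets proves the theorem.

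Finally, suppose that an idle task is added. By (9), $\mathcal R$ separates it from every other task. The only unseparated pairs are idle states that differ in speed. The idle policy is HD2, so its rate agrees on such pairs, and Stone–Weierstrass still places the components of the target rate in $\mathcal R$. The rest of the proof is unchanged. ∎

### B. Theorem IV.3 on approximation for all time

Fix a datum in $K_0$, with task $\theta$ and limiting minimum $q^*$. Choose an arbitrarily small open ball $B$ about $q^*$ and a number $h>\psi_\theta(q^*)$ with the following property: for all $\tilde\theta$ near $\theta$, the potential $\psi_{\tilde\theta}$ is strictly convex on $B$ and exceeds $h$ on $\partial B$.

By (3), the set
$$\{q\in B,\ L+\psi_{\tilde\theta}<h\}$$
is forward invariant for every zero-work force. Its diameter tends to zero with that of $B$. By LaSalle's principle [16], every run in it converges to rest at the unique critical point of $\psi_{\tilde\theta}$ in $B$.

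The policy's run lies in this set at some time $T$. So do the runs from all nearby data, for the policy and for all sufficiently late fabrics. Definition III.1 controls the interval $[0,T]$, and invariance controls $[T,\infty)$. A finite cover of $K_0$ completes the proof. ∎

### C. Theorem IV.4 on planar fabrics

Sufficiency follows from Lemma B.8 and the argument of Appendix C-A. The zero-work condition is necessary as before. It remains to prove that (4) is necessary.

Let $x,\tilde x$ have the same position and heading. Choose linear coordinates $(a,y)$ centered at that position, with the heading along the positive $a$-axis. Use the slope $w=dy/da$ as heading coordinate and take $\ell=da$. Nearby paths are graphs with $d^2y/da^2=u/\ell(\omega)$.

Suppose that $P(x)>P(\tilde x)$ but $u(x)<u(\tilde x)$. Let $\tilde Y$ be the policy's path through $\tilde x$. Let $Y_\lambda$ be its path through the state obtained by shifting $x$ by $\lambda$ in the $y$-direction. On a short interval $[-T,T]$, the difference $Y_0-\tilde Y$ has a strict maximum of zero at the origin, and $Y_\lambda$ increases strictly with $\lambda$. Hence, for small $\lambda_0>0$:

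- $Y_\lambda-\tilde Y<0$ at $\pm T$ whenever $|\lambda|\le\lambda_0$;
- $\max(Y_\lambda-\tilde Y)$ is negative at $\lambda=-\lambda_0$ and positive at $\lambda=\lambda_0$.

Both properties persist for a sufficiently close fabric. For some $\lambda$, the difference of its two paths therefore has an interior maximum equal to zero. At that point the paths have the same position and heading, so they receive the same blind steering. Their second derivatives differ by $(P-\tilde P)/\ell(\omega)$. This is positive if $T$ and $\lambda_0$ were chosen small, which is impossible at a maximum. Thus $F>\tilde F$ implies $\kappa\ge\tilde\kappa$.

By continuity, it now suffices to approximate every pair with $F=\tilde F$ by pairs with $F>\tilde F$. If the common value is nonzero, vary $r$. If it is zero, a small change of $r$ preserves it and gives one of two cases:

- $G-\tilde G\ne0$. Turning the heading rotates $\nu$, because the indicatrix has nonzero curvature, and so gives $\nu^T(G-\tilde G)$ either sign.
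- The position is critical for both potentials, and $G-\tilde G$ has an invertible derivative in $q$, by nondegeneracy. Moving $q$ then gives either sign.

This proves (4). ∎

### D. Theorem IV.5 on unbent systems

Fix $q_0$, $v_0\ne0$ and a closed ball $B\subset Q$ centered at $q_0$. For small $T$, minimize
$$\int_0^Te^{\beta t}\big(L_j(y,\dot y)-\phi_j(y)-\psi_\theta(y)\big)\,dt$$
over $H^1$ curves in $B$ from $q_0$ to $q_0+Tv_0$. The integrand is convex and coercive in the velocity, so a minimizer $y_j$ exists by Tonelli's theorem [17].

Comparison with the straight segment gives $\int|\dot y_j|^2\le C_1^2T$, with $C_1$ independent of $j$ and $T$. The length of $y_j$ is thus at most $C_1T$, and it avoids $\partial B$ for small $T$. Since $\partial_qL_j$ and $\partial_vL_j$ grow at most quadratically and linearly in $v$, the first variation may be taken. It shows that $y_j$ is a run of the $j$th system.

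At some time, $|\dot y_j|$ equals its mean value, which lies in $[|v_0|,C_1]$. Apply Definition III.1 forward and backward from that time. For $T$ small, a subsequence converges to a run $y$ of the policy with the same endpoints. Its acceleration is bounded and its speed is bounded away from zero, uniformly in $T$. Construct $\tilde y_j\to\tilde y$ in the same way for task $\tilde\theta$, along a common subsequence.

Each of $y_j,\tilde y_j$ is a competitor in the other's problem. Adding the two minimality inequalities cancels $L_j$ and $\phi_j$. With $\Delta=\psi_\theta-\psi_{\tilde\theta}$, the limit is
$$\int_0^Te^{\beta t}\big(\Delta(y)-\Delta(\tilde y)\big)\,dt\ge0.$$
Both runs have velocity $v_0+O(T)$ and the same endpoints. Therefore
$$y(t)-\tilde y(t)=-\tfrac12t(T-t)\big[(a_\theta-a_{\tilde\theta})(q_0,v_0)+O(T)\big].$$
Substitute this expression, divide by $T^3$, and let $T\to0$. The result is (5). ∎

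### E. Corollary V.1 on navigation

*A feedback plan.* Give $Q$ a complete conformal metric that is at least the Euclidean metric and equals it on a large compact set. As that set exhausts $Q$, the associated distance $\hat d$ tends pointwise to $\operatorname{dist}_Q$. Off the diagonal and the cut locus, which form a closed null set, $\hat d$ is smooth [18]. There the unit field $e(q,g)=-\partial_q\hat d/|\partial_q\hat d|$ follows the minimizing geodesics to $g$.

We can thus choose the metric, a compact set of queries of measure at least $1-\varepsilon$, and $\delta<\varepsilon/3$, such that every query in the set satisfies:

- $q_0$ is off the cut locus of $g$, with $|q_0-g|>3\delta$;
- $\hat d(q_0,g)\le\operatorname{dist}_Q(q_0,g)+\varepsilon/2$;
- $\omega_0\ne-e(q_0,g)$;
- the $3\delta$-ball about $g$ lies in the Euclidean region, so that $e$ is radial there.

Extend $e$ smoothly from a neighborhood of the corresponding geodesic arcs, cut off at distance $\delta/8$ from their goals. Let $\Pi=I-\omega\omega^T$ and consider the steering law $d\omega/ds=\lambda\Pi e$. For frozen $q$, it attracts every heading other than $-e$ to $e$. By Tikhonov's theorem [16], as $\lambda\to\infty$ the paths converge uniformly to the geodesics, and $\omega\to e$ after an initial layer. Fix $\lambda$ so large that each path reaches $|q-g|=\delta/4$ within length $\hat d(q_0,g)$, with $\omega^T(g-q)\ge\delta/8$ from its entry into the $2\delta$-ball until then.

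*Speed.* Choose $1\le\beta\le\beta_1$, equal to $\beta_1$ on the $\delta$-ball and to $1$ outside the $2\delta$-ball. Along these paths,
$$dr/ds=\omega^T(g-q)/r-\beta.$$
A sufficiently large $r_0$, independent of $\beta_1$, keeps $r\ge1$ until the $2\delta$-ball is reached. Afterward $r\ge\min(1,\delta/(8\beta_1))$. Let $H_0$ bound the initial energies, and fix $\beta_1>8H_0/\delta^2$.

The steering law is produced by the zero-work policy
$$f_g=\Pi\big(g-q-\lambda|v|^2e\big),$$
cut off smoothly below these speeds. By Theorem IV.2, one bending term brings all the chosen queries into $|q-g|<\delta/2$, within $Q$ and after a length of at most $\hat d(q_0,g)+\varepsilon/2$.

*Capture.* Suppose that such a run later reached $|q-g|=\delta$. Its energy would be at least $\delta^2/2$ until then. Its speed in the shell $\delta/2\le|q-g|\le3\delta/4$ would therefore be at least $\delta/2$. Crossing the shell would dissipate at least $\beta_1\delta^2/8>H_0$, which is impossible. The run stays in the $\delta$-ball, and LaSalle's principle gives convergence to $g$. ∎
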